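# Quantized Parameter Side-Information in High Dimension: The Exact Rate for Estimation by Matrix–Vector Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** A helper who knows a $d$-dimensional parameter sends $\rho d$ nats to an estimator, which holds $n\approx\alpha d$ samples and accesses their data matrix through matrix–vector products. We determine the threshold rate for reaching a given worst-case mean squared error. The result covers a class of Gaussian models that includes linear regression, probit regression and spiked covariance. The parameter lies on the binary cube or has a fixed composition over a finite alphabet. Above the threshold, a bounded number of products and linear additional work at the estimator suffice. Below it, order $d$ products are necessary, for every helper and with unlimited computation between products. The threshold has a single-letter form, which we evaluate for uniform binary parameters.

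## I. Introduction

Minimax theory asks how well a parameter $\theta$ can be estimated, in the worst case, from $n$ independent samples of $P_\theta$. Wetterwald, Shayevitz and Wigger [1] added a helper who knows $\theta$, does not see the samples, and sends one of $k$ messages. They asked which quantizer the helper should use and how much it lowers the risk. For regular scalar families they showed that the quadratic risk is $1/(nk^2)$ up to a logarithmic factor. Their quantizer is cyclic: the message specifies many widely spaced cells, and the samples select one.

In high dimension a helper has a second use. The samples may determine $\theta$ accurately while iterative algorithms stall far from it [2]. A message can then help the estimator extract information that it already holds. How long must this message be, and what should it contain?

We answer these questions exactly for estimators that use the data matrix through matrix–vector products, as gradient, power and message-passing methods do. We treat the Gaussian models and finite-alphabet parameter sets of Section II, with $n$ and $\ln k$ proportional to $d$. For each target error $D$ there is a rate $\rho^\star(D)$ at which the necessary number of products drops from order $d$ to a constant. The optimal message consists of layers, each quantized and binned. A decoded layer improves the estimate, the better estimate makes the next products more informative, and these products resolve the bins of the next layer.

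**Related work.** Quantizing and binning is due to Wyner and Ziv [3]. Its layered form, for a prescribed sequence of side informations, is due to Heegard and Berger [4]; see also [5]. In our problem the sequence is generated by the estimator and depends on the code. Our estimator is a form of approximate message passing (AMP) [6], [7], analyzed by Gaussian conditioning [8]. Matching a channel code to the transfer curve of AMP was studied in [9]. The extrinsic variables and the area identity in our converse follow the ideas of [10].

The closest lower bounds are those of Celentano, Montanari and Wu [11] and Montanari and Wu [12], whose orthogonalization we also use. They show that AMP is optimal among first-order methods with a fixed number of iterations, without coded side information. For a growing number of products, [13] gives a logarithmic lower bound for principal component analysis by a change of measure, and [14] gives a linear bound for ill-conditioned least squares. Our converse allows linearly many products and arbitrary messages, and it holds up to the exact threshold. To our knowledge such a bound was not available even without a helper. Its main lemma turns any estimator using $o(d)$ products into a Gaussian denoiser, reversing the connection described in [15].

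## II. Problem Setup and Main Result

Let $P$ be a pmf with positive rational probabilities and second moment one on a finite set $\mathcal J\subset\mathbb R$, with $|\mathcal J|\ge2$. The dimension $d$ runs over the integers for which $dP$ is integer-valued. Logarithms are natural. We make two assumptions.

- *Assumption 1:* The parameter set $\Theta_d$ consists of the vectors in $\mathcal J^d$ of type $P$. If $P$ is uniform on $\{-1,1\}$, it may also be the whole cube. In both cases $u=\theta/\sqrt d$ is a unit vector.

- *Assumption 2:* The samples $X_i=(A_i,Y_i)$ are i.i.d. and are generated as follows. A hidden scalar $\xi_i$ and a label $Y_i$ are drawn from a fixed joint law. Given these,
$$A_i\sim\mathcal N(\xi_i u,\ I_d-\gamma uu^\top),\tag{1}$$
where $\gamma\in[0,1)$ is fixed. The variable $\xi_i$ is sub-Gaussian. The laws proportional to $e^{bx-tx^2/2}P_{\xi|Y=y}(dx)$ have variance at most a constant $K$, for all $y$, $b\in\mathbb R$ and $t\ge0$.

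The variance condition holds if $\xi$ is bounded, is determined by $Y$, or has uniformly strongly log-concave conditional laws. In particular, the following models are covered.

| Model | $\gamma$ | Hidden scalar and label |
|---|---|---|
| Linear regression: $A_i\sim\mathcal N(0,I_d)$, $Y_i=\langle A_i,u\rangle+\mathcal N(0,\sigma^2)$, $\sigma>0$ | $1/(1+\sigma^2)$ | $\xi\sim\mathcal N(0,\gamma)$, $Y=\xi/\gamma$ |
| Probit regression: only the sign of that response is kept | $1/(1+\sigma^2)$ | $\xi\sim\mathcal N(0,\gamma)$, $Y=\operatorname{sign}\xi$ |
| Spiked covariance $I_d+\lambda uu^\top$ | $0$ | $\xi\sim\mathcal N(0,\lambda)$, no label |
| Gaussian mixture along $u$ | $0$ | $\xi$ bounded, any label |

The helper sends $M\in\{1,\dots,k\}$, a function of $\theta$. Let $A$ be the $n\times d$ matrix with rows $A_i$. The estimator sees $M$ and $Y^n$ and makes at most $T$ *queries*. A right query $v$ returns $Av$, and a left query $w$ returns $A^\top w$. The queries and the output $\hat\theta$ are arbitrary, possibly randomized, measurable functions of what has been seen. Define
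$$R^\star_{n,k}(T)=\inf_{\text{helper, estimator}}\ \max_{\theta\in\Theta_d}\ \frac1d\,\mathbb E_\theta\|\theta-\hat\theta\|^2 .$$
With $T=d$ the estimator can read all of $A$. We fix $\alpha>0$, $\rho\ge0$ and $D\in(0,1)$, and take $n=\lfloor\alpha d\rfloor$ and $k=\lfloor e^{\rho d}\rfloor$.

The model enters the answer through one function. For $q\in[0,1]$ let $p=q\xi+\sqrt{q(1-\gamma q)}\,G$, where $G$ is an independent standard Gaussian, and put
$$\eta_q(Y,p)=\frac{\mathbb E[\xi\mid Y,p]-\gamma p}{1-\gamma q},\qquad \Gamma(q)=\alpha\,\mathbb E\big[\eta_q(Y,p)^2\big].\tag{2}$$
The function $\Gamma$ is nondecreasing (Lemma 1). It equals $\alpha/(\sigma^2+1-q)$ for linear regression and $\alpha\lambda^2q/(1+\lambda q)$ for spiked covariance.

Let $\vartheta\sim P$ and $Z_s=s\vartheta+\beta_s$, where $\beta$ is a standard Brownian motion. Thus $Z_s$ observes $\vartheta$ at signal-to-noise ratio $s$. We use the same notation, coordinatewise, for vectors.

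A *ladder* consists of numbers $0=q_0\le q_1\le\dots\le q_L=1-D$ and random variables $U_1,\dots,U_L$, with $(\vartheta,U^L)$ independent of $\beta$, such that
$$\operatorname{mmse}(\vartheta\mid U^l,Z_{s_l})\le1-q_l,\qquad s_l:=\Gamma(q_{l-1}),\qquad l=1,\dots,L.\tag{3}$$
Taking the infimum over ladders of all lengths, define
$$\rho^\star(D)=\inf\ \sum_{l=1}^L I(\vartheta;U_l\mid U^{l-1},Z_{s_l}).\tag{4}$$

**Theorem 1 (Converse).** *Under Assumptions 1 and 2, if $\rho<\rho^\star(D)$, there is $\tau>0$ such that for all sufficiently large $d$,*
$$R^\star_{n,k}(\tau d)>D.$$

**Theorem 2 (Achievability).** *Under Assumptions 1 and 2, if $\rho>\rho^\star(D)$, there is $T$, independent of $d$, such that for all sufficiently large $d$,*
$$R^\star_{n,k}(T)<D.$$
*The scheme uses a fixed table of $O(d)$ signed permutations. The helper performs $O(d^2)$ operations. Besides its queries, the estimator performs $O(d)$ arithmetic operations and evaluations of elementary functions and of the $\eta_q$.*

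For uniform binary parameters, binary symmetric channels are optimal in (4). Put
$$m(s,b)=e^{-s/2}\,\frac{\mathbb E\operatorname{sech}(b+\sqrt s\,G)}{\cosh b}.$$

**Corollary 1.** *Let $P$ be uniform on $\{-1,1\}$. Let $b(s)$ be the least $b\ge0$ such that $m(\Gamma(q),b)\le1-q$ for every $q\in[0,1-D)$ with $\Gamma(q)\le s$. Then*
$$\rho^\star(D)=\ln2-\frac12\int_0^\infty m(s,b(s))\,ds.\tag{5}$$

**Corollary 2.**

1. *$\rho^\star(D)=0$ if and only if $\operatorname{mmse}(\vartheta\mid Z_{\Gamma(q)})\le1-q$ for all $q\in[0,1-D)$.*
2. *Consider linear regression on the cube. For every $\varepsilon>0$ there are $\alpha,\sigma,D>0$ such that $\rho^\star(D)\ge\ln2-\varepsilon$, although an unrestricted estimator attains risk $D$ without a helper for all large $d$.*

The corollaries are proved in Appendix C.

**Remark 1.** The condition in part 1 says that the state evolution map of AMP, $q\mapsto1-\operatorname{mmse}(\vartheta\mid Z_{\Gamma(q)})$, does not fall below the diagonal before $1-D$. Passing a point where it does requires order $d$ products or order $d$ nats of help. By part 2, the necessary help can be almost the whole parameter.

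**Remark 2.** Theorem 1 counts products. It is not a lower bound on the running time of algorithms that read all of $A$. The constants in Theorem 2 depend on the model, $D$ and $\rho$, and we do not optimize them.

Both proofs use two elementary facts. The first follows from the I-MMSE relation [16], which for finite-valued $\vartheta$ gives
$$H(\vartheta\mid U,Z_s)=\frac12\int_s^\infty\operatorname{mmse}(\vartheta\mid U,Z_t)\,dt,$$
and likewise for vectors. Write $U(s)=(U_l:s_l\le s)$. The sum in (4), which we call the rate of the ladder, then telescopes to
$$H(P)-\frac12\int_0^\infty\operatorname{mmse}(\vartheta\mid U(s),Z_s)\,ds.\tag{6}$$

Second, we may *boost by $\delta$*: append to $U_1$ a variable that reveals $\vartheta$ with probability $\delta$, independently of everything else, and is blank otherwise. This multiplies each mmse in (3) by $1-\delta$. By (6), it raises the rate by at most $\delta H(P)$.

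## III. Achievability Proof (Proof of Theorem 2)

### A. Scheme

We use the coding theorem for degraded side information [4], [5] in the following form. Let $(\vartheta,U^L,S^L)$ be finite-valued, with $S_l$ a function of $S_{l+1}$ and with $U^L$ independent of $S^L$ given $\vartheta$. Take $\varepsilon>0$ and any rate above $\sum_lI(\vartheta;U_l\mid U^{l-1},S_l)$. For sufficiently long i.i.d. blocks there is one encoder of that rate such that, for each $l$, a decoder holding the message and the block of $S_l$ has per-letter mean squared error at most $\operatorname{mmse}(\vartheta\mid U^l,S_l)+\varepsilon$.

Choose a ladder of rate below $\rho$, and boost it slightly so that (3) is strict. Quantize the $U_l$ and the $Z_{s_l}$, and let $S_l$ consist of the quantized $Z_{s_1},\dots,Z_{s_l}$. By martingale convergence, sufficiently fine quantization preserves all strict inequalities. Since $Z_{s_l}$ is sufficient for the path up to time $s_l$, we obtain a block length $B$ and a map $f$ on $\mathcal J^B$, of rate below $\rho$, such that
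$$m_f(s):=\frac1B\operatorname{mmse}\big(\vartheta^B\mid f(\vartheta^B),Z_s\big)\quad\text{satisfies}\quad m_f(s_l)<1-q_l\ \text{ for all }l.\tag{7}$$
Here $\vartheta^B\sim P^{\otimes B}$. Both $B$ and $f$ stay fixed as $d$ grows.

Set $\bar q_0=\bar s_0=0$, and for $l=1,\dots,L$ let
$$\bar s_l=\Gamma(\bar q_{l-1}),\qquad \bar q_l=1-m_f(\bar s_l).$$
By induction and (7), both sequences are nondecreasing and $\bar q_l>q_l$ for $l\ge1$. Put $\bar a_l=(\bar q_l-\bar q_{l-1})^{1/2}$ and $\bar c_l=(\bar s_l-\bar s_{l-1})^{1/2}$.

*Helper:* Consider a uniformly random permutation of the coordinates or, for the cube, uniformly random sign changes. Apply it to $\theta$ and cut the result into blocks of length $B$. By Chebyshev's inequality, with probability at least $1/2$ the empirical law of the blocks is within $\varepsilon_d$ of $P^{\otimes B}$, for some $\varepsilon_d\to0$ not depending on $\theta$. By a union bound, a table of $\lceil2d\log_2|\mathcal J|\rceil$ independent such maps contains a successful map for every $\theta$, with probability at least $1-|\mathcal J|^{-d}$. Fix such a table.

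The helper sends the index of a successful map, the value of $f$ on each block, and the fewer than $B$ remaining coordinates. For large $d$ there are at most $k$ messages. The estimator applies the same map to the columns of $A$, by transforming its queries and their answers. We may therefore assume that the map is the identity.

*Estimator:* Write $\Pi_V$ and $\Pi_V^\perp$ for the projections onto a subspace $V$ and its complement. Let $V$ and $W$ be the spans of the right and left queries made so far. Start from $r_0=\hat\theta_0=0\in\mathbb R^d$ and $\tilde p_0=0\in\mathbb R^n$. For $l=1,\dots,L$, perform two steps.

1. Compute $\hat N_{l-1}=\eta_{\bar q_{l-1}}(Y^n,\tilde p_{l-1})$ entrywise. Query the unit vector $w_l$ in the direction $\Pi_W^\perp\hat N_{l-1}$, and set
$$r_l=r_{l-1}+\bar c_l\,\Pi_V^\perp A^\top w_l+\bar c_l^{\,2}\,\hat\theta_{l-1}.\tag{8}$$
2. On each block, let $\hat\theta_l$ be the conditional mean of $\vartheta^B$ given the received value of $f$ and $Z_{\bar s_l}=r_l$. Query the unit vector $v_l$ in the direction $\Pi_V^\perp\hat\theta_l$, and set
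$$\tilde p_l=\tilde p_{l-1}+\bar a_l\,\Pi_W^\perp Av_l+\bar a_l^{\,2}\,\hat N_{l-1}.\tag{9}$$

A query is omitted when its coefficient $\bar c_l$ or $\bar a_l$ is zero. If a vector to be normalized vanishes, any unit vector orthogonal to the earlier queries is used. The output is $\hat\theta_L$. The scheme makes at most $2L$ queries and has the stated operation counts.

### B. Analysis

We first describe the answers received by a general estimator. Suppose that round $t$ consists of a left query $w_t$ followed by a right query $v_t$, and that each of the two sequences is orthonormal. Let $W_t,V_t$ be their spans after round $t$. The components $\Pi_{V_{t-1}}A^\top w_t$ and $\Pi_{W_t}Av_t$ are determined by earlier answers, so only the complementary components are new.

From now on $\xi=(\xi_1,\dots,\xi_n)$. Define recursively
$$a_t=\langle v_t,u\rangle,\quad \omega_t=\sum_{j\le t}a_j^2,\quad p_t=\sum_{j\le t}a_jg_j,\quad N_t=\frac{\xi-\gamma p_t}{1-\gamma\omega_t},\quad c_t=\frac{\langle w_t,N_{t-1}\rangle}{\sqrt d},$$
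and put $\gamma_t=\gamma/(1-\gamma\omega_t)$ and $u_t=\Pi^\perp_{V_t}u$. Conditionally on $(\xi,Y^n)$ and the past, draw
$$h_t\sim\mathcal N\big(c_t\theta,\ I_d-\gamma_{t-1}u_{t-1}u_{t-1}^\top\big),\tag{10}$$
$$g_t\sim\mathcal N\big(a_tN_{t-1},\ (1-\gamma_{t-1}a_t^2)I_n\big).\tag{11}$$
An omitted query has coefficient zero, and its answer is discarded. The definitions give
$$N_t-N_{t-1}=-\gamma_ta_t\,(g_t-a_tN_{t-1}),\tag{12}$$
so $N_t$ is a martingale.

**Lemma 1.**

1. *For every $\theta$ of norm $\sqrt d$, the law of the estimator's run is unchanged if the new components of the answers are replaced by $\Pi^\perp_{V_{t-1}}h_t$ and $\Pi^\perp_{W_t}g_t$.*
2. *Run (11) with a deterministic vector $a$, $\|a\|\le1$. The $n$ coordinates are then i.i.d., and given $(\xi_i,Y_i)$ the vector $(g_{t,i})_t$ is $\mathcal N(\xi_ia,I-\gamma aa^\top)$. Moreover,*
$$\mathbb E[N_t\mid Y^n,g^t]=\eta_{\omega_t}(Y^n,p_t),$$
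*and this sequence is a martingale. Given $(Y^n,g^t)$, the entries of $N_t-\eta_{\omega_t}(Y^n,p_t)$ are independent and sub-Gaussian with variance proxy $K/(1-\gamma)^2$.*
3. *The function $\Gamma$ is nondecreasing, and $\eta_q(y,\cdot)$ is Lipschitz uniformly in $q$ and $y$.*

*Proof.* See Appendix A. ∎

Fix any sequence of parameters $\theta\in\Theta_d$ and realize the scheme through part 1. Write $x\simeq x'$ if $\|x-x'\|/\sqrt d\to0$ in probability. Generate (10) and (11) from independent standard Gaussian vectors $\zeta_l$ and $\zeta'_l$. The covariance in (10) differs from the identity in at most one direction, so $h_l\simeq c_l\theta+\zeta_l$.

We compare the scheme with an ideal process, marked by $\circ$. Let $g^\circ_l,p^\circ_l,N^\circ_l$ follow (11) with the constants $\bar a_l$ and the same $\zeta_l'$. Let
$$r_l^\circ=\sum_{j\le l}\bar c_j(\bar c_j\theta+\zeta_j),$$
which has the law of the process $Z_{\bar s_l}$ given $\theta$. Compute $\hat N_l^\circ$ and $\hat\theta_l^\circ$ from $p_l^\circ$ and $r_l^\circ$ as in the scheme, with $\hat N^\circ_{-1}=0$ and $\hat\theta^\circ_0=0$.

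The empirical law of the blocks of $\theta$ tends to $P^{\otimes B}$. The law of large numbers, the tower property and Lemma 1 therefore give, in probability and for $j\le l$,
$$\tfrac1d\langle\hat\theta_j^\circ,\hat\theta_l^\circ\rangle,\ \tfrac1d\langle\hat\theta_j^\circ,\theta\rangle\to\bar q_j,\qquad \tfrac1d\langle\hat N_j^\circ,\hat N_l^\circ\rangle,\ \tfrac1d\langle\hat N_j^\circ,N_l^\circ\rangle\to\Gamma(\bar q_j).\tag{13}$$
In particular, the increments of each sequence of estimates are asymptotically orthogonal. An increment belonging to an omitted query is $\simeq0$.

We prove by induction that $r_l\simeq r_l^\circ$, $\tilde p_l\simeq p_l^\circ$ and $N_l\simeq N_l^\circ$, and that the queries made satisfy
$$\sqrt d\,w_l\simeq\frac{\hat N^\circ_{l-1}-\hat N^\circ_{l-2}}{\bar c_l},\qquad \sqrt d\,v_l\simeq\frac{\hat\theta^\circ_l-\hat\theta^\circ_{l-1}}{\bar a_l}.\tag{14}$$

Assume these statements for the earlier rounds. Since $\eta$ is Lipschitz, $\hat N_{l-1}\simeq\hat N^\circ_{l-1}$. Orthogonality of the increments gives the first part of (14). Then (13) gives $c_l\to\bar c_l$ and $\Pi_{V_{l-1}}\theta\simeq\hat\theta_{l-1}$. The subspace $V_{l-1}$ has bounded dimension and is independent of $\zeta_l$, so $\Pi_{V_{l-1}}h_l\simeq\bar c_l\hat\theta_{l-1}$. Hence (8) reads
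$$r_l\simeq r_{l-1}+\bar c_lh_l\simeq r_l^\circ .$$

The block conditional mean is Lipschitz, because its Jacobian is a bounded covariance matrix. Thus $\hat\theta_l\simeq\hat\theta_l^\circ$, which gives the second part of (14) and $a_l\to\bar a_l$. It follows that $g_l\simeq g_l^\circ$ and $N_l\simeq N_l^\circ$. By (13) and (14), $\Pi_{W_l}N_{l-1}\simeq\hat N_{l-1}$, so $\Pi_{W_l}g_l\simeq\bar a_l\hat N_{l-1}$. Hence (9) reads
$$\tilde p_l\simeq\tilde p_{l-1}+\bar a_lg_l\simeq p_l^\circ .$$
This completes the induction.

By (13), $\|\theta-\hat\theta_L\|^2/d\to1-\bar q_L<D$ in probability. The loss is bounded, so its expectation has the same limit. As the sequence of parameters was arbitrary, Theorem 2 follows. ∎

## IV. Converse Proof (Proof of Theorem 1)

For a prior $\nu$ on $\mathbb R^d$ put $m_\nu(s)=\frac1d\operatorname{mmse}(\theta\mid Z_s)$, where $\theta\sim\nu$. The next lemma assumes no structure on the parameter set, so it applies to a cell of any quantizer.

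**Lemma 2.** *Let Assumption 2 hold, and let $S_d$ be finite sets of vectors of norm $\sqrt d$. Suppose that, along a sequence of dimensions, estimators with $o(d)$ queries and no helper have risk at most $D+o(1)$ uniformly on $S_d$. Then for every $q\in[0,1-D)$, every $s>\Gamma(q)$ and all priors $\nu_d$ on $S_d$,*
$$\limsup_d\ m_{\nu_d}(s)\le1-q .$$

*Proof.* See Appendix B. ∎

Suppose that the conclusion of Theorem 1 fails at rate $\rho$. Along some sequence of dimensions there are then schemes with $o(d)$ queries and risk at most $D+o(1)$. We show that $\rho^\star(D)\le\rho$.

There are $e^{dH(P)-o(d)}$ vectors of type $P$. Let $S_d$ be a largest set of them that share a message, and let $\nu$ be uniform on $S_d$. Then
$$\frac12\int_0^\infty m_\nu(s)\,ds=\frac{\ln|S_d|}d\ge H(P)-\rho-o(1).\tag{15}$$

Let $C=\max_{x\in\mathcal J}x^4$ and fix $\delta\in(0,1)$. Choose $L$ and $\varepsilon>0$ such that
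$$\frac1L+(C+1)\varepsilon\le\delta D .$$
Put $q_l=l(1-D)/L$ and $s_l=\Gamma(q_{l-1})$. Apply Lemma 2 to the estimator used for the common message. For large $d$ it gives
$$m_\nu(s_l+\varepsilon)\le1-q_{l-1}+\varepsilon,\qquad l=1,\dots,L.\tag{16}$$

Draw $\theta\sim\nu$ and an independent uniform index $I\in\{1,\dots,d\}$. Then $\vartheta=\theta_I$ has law $P$. Use coordinate $I$ of the vector process $Z$ as the scalar observation of $\vartheta$, and define
$$U_l=\big(I,\ (Z_{t,i})_{\,i\ne I,\ t\le s_l+\varepsilon}\big).$$
By sufficiency, $\operatorname{mmse}(\vartheta\mid U^l,Z_{s_l+\varepsilon,I})=m_\nu(s_l+\varepsilon)$. The derivative of a scalar mmse with respect to the signal-to-noise ratio is minus the mean square of the posterior variance, so it is at most $C$ in magnitude. After boosting by $\delta$, (16) therefore gives
$$\operatorname{mmse}(\vartheta\mid U^l,Z_{s_l,I})\le(1-\delta)\big(1-q_{l-1}+(C+1)\varepsilon\big)\le1-q_l .$$
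The boosted variables thus form a ladder.

Before boosting, $(U(s),Z_{s,I})$ is a function of $I$ and of the vector process up to time $s+\varepsilon$. The integrand of (6) is therefore at least $m_\nu(s+\varepsilon)$. Using $m_\nu\le1$ and (15), we obtain
$$\rho^\star(D)\le H(P)-\frac12\int_\varepsilon^\infty m_\nu(s)\,ds+\delta H(P)\le\rho+\frac\varepsilon2+\delta H(P)+o(1).$$
Let $d\to\infty$ and then $\delta,\varepsilon\to0$. ∎

## Appendix A: Proof of Lemma 1

We use one Gaussian conditioning formula. Let $x\sim\mathcal N(\mu z,I-\kappa zz^\top)$ with $\kappa\|z\|^2<1$. For a unit vector $v$, put $a=\langle v,z\rangle$ and $z'=z-av$. Then $g=\langle v,x\rangle$ is $\mathcal N(\mu a,1-\kappa a^2)$. Given $g$, the component of $x$ in $v^\perp$ has law
$$\mathcal N\Big(\frac{\mu-\kappa ag}{1-\kappa a^2}\,z',\ \ I-\frac{\kappa}{1-\kappa a^2}\,z'z'^\top\Big)\quad\text{on }v^\perp.\tag{17}$$

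*Proof of 1).* Condition on $(\xi,Y^n)$ and on the estimator's randomness. We claim that after round $t$ the unexplored block $\Pi^\perp_{W_t}A\,\Pi^\perp_{V_t}$ is conditionally Gaussian with mean $(\Pi^\perp_{W_t}N_t)u_t^\top$. We also claim that its rows, in an orthonormal basis of $W_t^\perp$, are independent with covariance $I-\gamma_tu_tu_t^\top$ on $V_t^\perp$. Note that $\Pi^\perp_{W_t}N_t$ involves the $g_j$ only through the new components $\Pi^\perp_{W_j}g_j$, so it is defined in the original experiment too.

For $t=0$ the claim is (1). A left query reveals one row, whose law is the projection of (10), and leaves the law of the other rows unchanged. A right query reveals one coordinate of each remaining row, and these coordinates have the law of the projection of (11). Formula (17) then replaces $(N_{t-1},\gamma_{t-1},u_{t-1})$ by $(N_t,\gamma_t,u_t)$. The claim and part 1 follow by induction.

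*Proof of 2) and 3).* Applying (17) coordinate by coordinate to $\mathcal N(\xi_ia,I-\gamma aa^\top)$ gives the conditional laws (11). As a function of the value $x$ of $\xi_i$, the likelihood of the first $t$ coordinates is proportional to
$$\exp\frac{x\,p_{t,i}-x^2\omega_t/2}{1-\gamma\omega_t}.$$
Hence $(Y_i,p_{t,i})$ is sufficient for $\xi_i$. It has the law used in (2) with $q=\omega_t$, which proves the formula for the conditional mean. The martingale property follows from (12) and the tower property. Taking $a=(\sqrt q,\sqrt{q'-q})$ then gives $\Gamma(q)\le\Gamma(q')$ for $q\le q'$.

The posterior of $\xi_i$ and all its exponential tilts have variance at most $K$. Its cumulant generating function therefore has second derivative at most $K$. This gives both the sub-Gaussian bound and the Lipschitz bound. ∎

## Appendix B: Proof of Lemma 2

The case $q=0$ is trivial, so let $q>0$. Fix $\Gamma(q)<s'<s''<s$. All estimates below are uniform in $\theta\in S_d$.

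Append $\hat\theta$ as a last right query, orthonormalize the queries, and insert dummy queries so that left and right queries alternate. There are now $T=o(d)$ rounds, with $T\ge1$, and we realize them through (10) and (11). Put $\delta=T/d$. Since $\hat\theta\in V_T$, the loss is at least $1-\omega_T$. By Markov's inequality,
$$\mathbb P_\theta(\omega_T>q)\ge1-\frac{D+o(1)}{1-q},\tag{18}$$
which is bounded away from zero.

*Step 1: Freezing the coefficients.* Stage $j$ is the record consisting of $\xi$, $Y^n$, the estimator's randomness, and the first $j$ of the vectors $h_1,g_1,h_2,g_2,\dots$. Arrange these vectors as the columns of matrices $\mathbf h$ and $\mathbf g$, and collect their coefficients in vectors $c$ and $a$. Call the stage *admissible* if
$$\|a\|^2\le q,\qquad\|c\|^2\le s'.\tag{19}$$
Call it *regular* if, in addition, $\|\xi\|$ and the operator norms of $\mathbf g$ and $\mathbf h$ are at most $\delta^{-1/4}\sqrt d$.

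With probability $1-o(1)$, every admissible stage is regular. Indeed, the centered vectors in (10) and (11) are conditionally Gaussian with covariance at most the identity. For either matrix of all $T$ centered vectors, the bilinear form at fixed unit vectors is thus sub-Gaussian with variance proxy one. A net argument bounds both operator norms by $O_P(\sqrt d)$. At an admissible stage, the matrices of conditional means have norms at most $\sqrt{s'd}$ and $\max_t\|N_t\|$. The latter is $O_P(\sqrt d)$ by (12) and Doob's inequality.

For deterministic $(a,c)$ satisfying (19), define a *frozen* law $\mathbb Q_\theta^{a,c}$ of stage $j$. It keeps the law of $(\xi,Y^n)$ and of the estimator's randomness. Given these, the rows of $\mathbf g$ are $\mathcal N(\xi_ia,I-\gamma aa^\top)$, the columns of $\mathbf h$ are $\mathcal N(c_t\theta,I_d)$, and all are independent. Up to terms free of $(a,c)$, the log-density of $(\mathbf g,\mathbf h)$ is
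$$\langle\mathbf hc,\theta\rangle-\frac d2\|c\|^2+\langle\mathbf ga,\xi\rangle-\frac12\|a\|^2\|\xi\|^2-\frac{\gamma\,\big\|\mathbf ga-\|a\|^2\xi\big\|^2}{2(1-\gamma\|a\|^2)}-\frac n2\ln(1-\gamma\|a\|^2).\tag{20}$$

The true density is the product of the conditional densities (10) and (11). The covariance in (10) has one eigenvalue equal to $(1-\gamma)/(1-\gamma\omega_{t-1})\in[1-\gamma,1]$, and the others equal one. By part 2 of Lemma 1, the true density is therefore at most $(1-\gamma)^{-T/2}$ times the frozen density evaluated at the realized $(a,c)$.

At a regular record, (20) is $O(\delta^{-1/2}d)$-Lipschitz in $(a,c)$ on the set (19). This set contains a $\delta$-net of size $(O(1)/\delta)^{2T}=e^{o(d)}$. Rounding $(a,c)$ to the net changes (20) by $O(\delta^{1/2}d)=o(d)$. Consequently, for any events $E_{a',c'}$ determined by stage $j$,
$$\mathbb P_\theta\big(\text{stage $j$ is regular and $E_{a',c'}$ holds for the rounding $(a',c')$ of $(a,c)$}\big)\le e^{o(d)}\max_{a',c'}\mathbb Q_\theta^{a',c'}(E_{a',c'}).\tag{21}$$

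*Step 2: The bound on $c$ is not the first to fail.* We show that, with probability $1-o(1)$, there is no $t$ such that stage $2t-2$ is admissible and $\sum_{j\le t}c_j^2>s'$.

The query $w_j$ is chosen before $g_j$ is drawn, and $\sum_ta_t^2\le1$. By (12) and Doob's inequality,
$$\mathbb E\sum_{j\le T}\ \max_{t\ge j}\ \langle w_j,N_{t-1}-N_{j-1}\rangle^2\le\frac{4T}{(1-\gamma)^2}.$$
With probability $1-o(1)$ this sum is at most $\sqrt\delta\,d$. In that case $\sum_{j\le t}c_j^2>s'$ implies
$$\|\Pi_{W_t}N_{t-1}\|\ge(\sqrt{s'}-\delta^{1/4})\sqrt d .$$
If stage $2t-2$ is regular and its coefficients round to $(a',c')$, then $N_{t-1}$ is within $O(\delta^{3/4}\sqrt d)$ of
$$N'=\frac{\xi-\gamma\,\mathbf ga'}{1-\gamma\|a'\|^2}.$$
It therefore suffices to bound the frozen probability of
$$\|\Pi_{W_t}N'\|\ge(\sqrt{s'}-o(1))\sqrt d.\tag{22}$$

Under $\mathbb Q_\theta^{a',c'}$ let $\hat N'=\mathbb E[N'\mid Y^n,\mathbf g]$, and put $\varepsilon=(\sqrt{s'}-\sqrt{\Gamma(q)})/3$. The entries of $\hat N'$ are i.i.d. with second moment at most $\Gamma(q)/\alpha$. They are uniformly sub-Gaussian by Jensen's inequality. Bernstein's inequality gives
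$$\|\hat N'\|\le(\sqrt{\Gamma(q)}+\varepsilon)\sqrt d$$
except with probability $e^{-\Omega(d)}$.

Now condition on $Y^n$, $\mathbf g$, $\mathbf h$ and the estimator's randomness. This fixes $W_t$. Under the frozen law $\mathbf h$ is independent of $(\xi,Y^n,\mathbf g)$. By Lemma 1, the entries of $N'-\hat N'$ are thus conditionally independent, centered and sub-Gaussian. A $\frac12$-net of the unit sphere of $W_t$ gives
$$\|\Pi_{W_t}(N'-\hat N')\|\le\varepsilon\sqrt d$$
except with probability $5^Te^{-\Omega(d)}$.

So (22) has frozen probability $e^{-\Omega(d)}$, uniformly in $t,a',c'$. Applying (21) and summing over $t$ proves the claim.

*Step 3: A guess from a Gaussian observation.* If $\omega_T>q$, one of the bounds in (19) eventually fails. By (18) and Steps 1 and 2, with probability bounded away from zero there is $t$ such that stage $2t-1$ is regular and
$$\|\Pi_{V_t}\theta\|^2>qd .$$
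This last event is determined by stage $2t-1$. By (21), for each $\theta\in S_d$ there is a triple $(t,a',c')$ for which its frozen probability is at least $e^{-o(d)}$.

Under a frozen law, the distribution of $(\xi,Y^n,\mathbf g)$ does not depend on $\theta$. The matrix $\mathbf h$ is equivalent to one Gaussian observation of $\theta$ at signal-to-noise ratio $\|c'\|^2\le s'$. The subspace $V_t$ can therefore be simulated from $Z_{s'}$ without knowing $\theta$.

Choose one of the $e^{o(d)}$ triples uniformly, simulate $V_t$, and choose $v$ uniformly from a $\delta$-net of its unit sphere of size $e^{o(d)}$. This is a single randomized rule that maps $Z_{s'}$ to a unit vector $v$. With $q'=(1-\delta)^2q$, it satisfies
$$\mathbb P_\theta\big(\langle v,\theta\rangle\ge\sqrt{q'd}\,\big)\ge e^{-o(d)}\qquad\text{for every }\theta\in S_d.\tag{23}$$

*Step 4: From a guess to a denoiser.* We use Borell's reverse hypercontractive inequality [17]. Let $G,G'$ be standard Gaussian vectors with coordinatewise correlation $\sqrt{1-r}$, where $r\in(0,1]$. For $\varphi\ge0$,
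$$\mathbb E\ln\mathbb E[\varphi(G)\mid G']\ge\frac1r\ln\mathbb E\big[\varphi(G)^r\big].\tag{24}$$
If $\varphi\le1$, the right side is at least $\frac1r\ln\mathbb E\varphi(G)$.

Let $\theta\sim\nu_d$. The conditional law of $Z_{s'}$ given $Z_{s''}$ does not depend on $\theta$. Draw conditionally independent copies from this law and apply the rule of Step 3 to each, obtaining $v^{(1)},v^{(2)},\dots$. Let $J$ be the first index with $\langle v^{(J)},\theta\rangle\ge\sqrt{q'd}$.

Given $(\theta,Z_{s''})$, the index $J$ is geometric with some success probability $\pi$. For fixed $\theta$, apply (24) with $r=1-s'/s''$ to the success probability of the rule, viewed as a function of the normalized noise in $Z_{s'}$. Together with (23) and Jensen's inequality, this gives
$$\mathbb E\ln J\le\mathbb E\ln\frac1\pi=o(d).$$
Comparison with the pmf proportional to $j^{-2}$ yields $H(J)\le2\,\mathbb E\ln J+1=o(d)$.

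Let $\mathcal F=(Z_{s''},v^{(1)},v^{(2)},\dots)$. From $(\mathcal F,J)$ one can form the estimate $\sqrt{q'd}\,v^{(J)}$, whose squared error is at most $d(1-q')$. The noise in $Z_s-Z_{s''}$ is independent of $(\theta,\mathcal F,J)$. Two applications of the I-MMSE relation give
$$\begin{aligned}\frac{s-s''}2\,d\,m_{\nu_d}(s)&\le I(\theta;Z_s\mid Z_{s''})=I(\theta;Z_s\mid\mathcal F)\\&\le H(J)+I(\theta;Z_s\mid\mathcal F,J)\\&\le o(d)+\frac{s-s''}2\,d\,(1-q').\end{aligned}$$
Since $q'\to q$, the lemma follows. ∎

## Appendix C: Proofs of the Corollaries

Fix a ladder, and let $q<1-D$ and $s\ge\Gamma(q)$. Choose $l$ with $q_{l-1}\le q<q_l$. Then $s_l\le\Gamma(q)\le s$, so (3) implies
$$\operatorname{mmse}(\vartheta\mid U(s),Z_{\Gamma(q)})\le1-q.\tag{25}$$

*Proof of Corollary 1.* By Bayes' rule, $m(s,b)$ is the mmse given $Z_s$ under the prior $e^{\pm b}/(2\cosh b)$ on $\pm1$. It is even in $b$ and decreases strictly to zero on $[0,\infty)$. We first prove an analogue of Mrs. Gerber's lemma: *for $t\le s$, $m(s,\cdot)$ is an increasing concave function of $m(t,\cdot)$.*

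For $t=0$, put $x=m(0,b)=\operatorname{sech}^2b$. Averaging over the sign of $G$ gives
$$m(s,b)=e^{-s/2}\,\mathbb E\,\frac{x\cosh(\sqrt s\,G)}{1+x\sinh^2(\sqrt s\,G)},$$
which is concave in $x$.

For $t>0$, consider the Markov semigroup
$$\mathcal K_t\varphi(b)=e^{-t/2}\,\frac{\mathbb E\big[\varphi(b+\sqrt t\,G)\cosh(b+\sqrt t\,G)\big]}{\cosh b}.$$
It satisfies $m(t,\cdot)=\mathcal K_t\operatorname{sech}^2$. Its kernel is a Gaussian kernel multiplied by positive functions of each variable, so it is totally positive. Such a kernel does not increase the number of sign changes, and it preserves their order when that number is unchanged [18, Ch. 5].

Suppose that concavity fails. Lowering a suitable chord slightly gives constants $\lambda_0,\lambda_1$ such that $\lambda_0+\lambda_1m(t,\cdot)-m(s,\cdot)$ takes the signs $-,+,-$ in this order on $[0,\infty)$. By evenness it takes the signs $-,+,-,+,-$ on $\mathbb R$. This function equals $\mathcal K_t\varphi$, where
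$$\varphi=\lambda_0+\lambda_1\operatorname{sech}^2-m(s-t,\cdot).$$
By the case $t=0$, $\varphi$ is convex in $x$, so its negative set consists of at most two intervals of $\mathbb R$. It has at most four sign changes, and if it has four they are ordered $+,-,+,-,+$. This contradiction proves the claim.

Now fix a ladder and $s$. Define $b'\in[0,\infty]$ by $m(s,b')=\operatorname{mmse}(\vartheta\mid U(s),Z_s)$. Jensen's inequality over the posterior given $U(s)$ shows that
$$m(t,b')\le\operatorname{mmse}(\vartheta\mid U(s),Z_t)\qquad\text{for all }t\le s.$$
By (25), $b'\ge b(s)$. Hence (6) is at least the right side of (5).

For the reverse inequality fix $\varepsilon>0$ and a grid $(q_l)$. Let $U_l$ be the output of a binary symmetric channel with input $\vartheta$ and crossover probability $1/(1+e^{2(b(s_l)+\varepsilon)})$. Since $b(\cdot)$ is nondecreasing, we may take $U_{l-1}$ to be a degraded copy of $U_l$. By definition, $m(s_l,b(s_l))\le1-q_{l-1}$. The function $b(\cdot)$ is bounded, and $m(s,b)-m(s,b+\varepsilon)$ is bounded away from zero on compact subsets of $[0,\infty)^2$. So (3) holds once the grid is fine enough. The integrand of (6) is at least $m(s,b(s)+\varepsilon)$, and letting $\varepsilon\to0$ gives (5). ∎

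*Proof of Corollary 2.* Let
$$e(s)=\inf\{1-q:\ 0\le q<1-D,\ \Gamma(q)\le s\},$$
with $e(s)=1$ if the set is empty. By (6) and (25),
$$\rho^\star(D)\ge\frac12\int_0^\infty\big(\operatorname{mmse}(\vartheta\mid Z_s)-e(s)\big)_+\,ds.\tag{26}$$
If the condition in part 1 fails at $q$, the integrand is positive on an interval to the right of $\Gamma(q)$. If the condition holds, take constant $U_l$ and a grid of mesh at most $\delta D$, and boost by $\delta$. This is a ladder of rate at most $\delta H(P)$, which proves part 1.

For linear regression, $\Gamma(q)\le\alpha/(1-q)$. Thus $e(s)\le\max\{D,\alpha/s\}$ for every $\sigma$. By monotone convergence, the right side of (26) exceeds $\ln2-\varepsilon$ when $\alpha$ and $D$ are small enough. Fix such values, and then choose $\sigma$ so small that
$$\frac\alpha2\ln\Big(1+\frac D{8\sigma^2}\Big)>\ln2 .$$
By the Chernoff bound, a vector $\theta'$ with $\|\theta'-\theta\|^2\ge Dd/2$ fits the responses at least as well as $\theta$ with probability at most $(1+D/(8\sigma^2))^{-n/2}$. A union bound over the cube shows that least squares over the cube has risk at most $D/2+o(1)$. This proves part 2. ∎
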